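\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Def}{Definition}
\newenvironment{proof}{\noindent{\bf Proof}:}{\hfill$\rule{6pt}{6pt}$\medskip}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\qip}[2]{\langle #1|#2\rangle}
\newcommand{\av}{\mathbb{E}}
\newcommand{\mbC}{\mathbb{C}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\osep}{\omega_{\mathrm{sep}}}

\begin{document}
\title{The limit of quantum advantage without discord\\ in the dice game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wei and Zhang showed that a quantum player can beat a classical one even when the state they share has no discord. We study how large this advantage can be in their game, a bet on whether two $n$-sided dice match. The shared state is symmetric, measuring it gives the classical equilibrium, and the classical player follows that equilibrium. A player who bets on a match then wins with probability $1/n$ classically, and with certainty on a suitable entangled state. We prove that her best winning probability without discord converges, as $n\to\infty$, to a constant between $5/16$ and $(4\sqrt2-1)/12<0.389$. Her payoff therefore grows linearly in $n$, whereas Wei and Zhang's example has payoff $2/3$ at $n=3$. We also prove that the best winning probability without entanglement is exactly $(n+1)/(2n)$ for $n=2$ and all $n\ge30$, and that exceeding $1/2$ by a constant requires Schmidt number $\Omega(n)$. So in this game a constant winning probability needs no discord, but the best unentangled play does need it, by a margin that persists as $n$ grows. The exact zero-discord constant is left open.
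\end{abstract}

\section{Introduction}

When two parties gain something from a shared quantum state, the gain is usually attributed to entanglement or, failing that, to discord \cite{OZ01}. Competitive games test this explanation, since one can give a quantum computer to a single player and ask how much she takes from her opponent. Meyer \cite{Mey99} did so for a sequential game, and Zhang \cite{Zha12} gave a model for games with simultaneous moves. In the latter model, Wei and Zhang \cite{WZ15} found that an advantage can survive with no discord at all.

Their game has payoff matrices
\begin{equation}\label{eq:dice}
U_1=nI-J\quad\text{and}\quad U_2=-U_1,
\end{equation}
where $J$ is the $n\times n$ all-one matrix. Each player shows one face of an $n$-sided die, and Player 1 wins if the faces agree. The only correlated equilibrium is the uniform distribution \cite[Lemma 1]{WZ15}. Call a state on $\mbC^n\otimes\mbC^n$ \emph{fair} if it is invariant under swapping the two systems and yields this distribution in the computational basis. Player 2 measures in that basis and plays the outcome, while Player 1 may measure as she likes. If she wins with probability $\omega$, her expected payoff is $n\omega-1$. Classical play gives $\omega=1/n$.

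Three examples set the scale. Below, $\{\ket{\phi_l}\}$ is the Fourier basis.

\paragraph{With entanglement} The state $n^{-1/2}\sum_l\ket{\phi_l}\ket{l}$ is fair. By measuring in the Fourier basis, Player 1 wins with certainty.

\paragraph{With discord} The separable state
\begin{equation}\label{eq:sep}
\frac1{2n}\sum_{l=0}^{n-1}\Big(\proj{\phi_l}\otimes\proj{l}+\proj{l}\otimes\proj{\phi_l}\Big)
\end{equation}
is fair, and the same measurement wins with probability $\frac12+\frac1{2n}$. For $n=2$, these two examples appear in \cite{ZWC12,WZ15}.

\paragraph{Without discord} For $n=2$ there is no advantage, and for $n=3$ there is a fair state with $\omega=5/9$ \cite{WZ15}. Independent copies of that state give $(5/9)^k$ in dimension $3^k$, which tends to $0$. Moreover, a generic choice of the local eigenbasis gives no advantage in any dimension \cite[Corollary 4]{WZ15}.

\medskip
These examples do not tell us whether the advantage without discord is a marginal effect, or whether it can rival the other two.
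\begin{quote}
\emph{How much of the quantum advantage in the dice game can be had without discord?}
\end{quote}
We show that the answer is a constant fraction, strictly smaller than the fraction available without entanglement. The best winning probabilities on fair states are as follows.
\begin{center}
\begin{tabular}{lll}
\hline
Shared state & Best winning probability & \\
\hline
zero discord & tends to some $\omega_*\in[0.3125,\,0.389)$ & Theorem \ref{thm:zero}\\
separable & exactly $\frac12+\frac1{2n}$, for $n=2$ and $n\ge30$ & Theorem \ref{thm:sep}\\
Schmidt number $\le r$ & at most $\big(1/\sqrt2+\sqrt{r/n}\big)^2$ & Theorem \ref{thm:schmidt}\\
\hline
\end{tabular}
\end{center}
We characterize $\omega_*$ as a supremum over finite configurations, but we do not determine its value. Our two bounds differ by a factor less than $1.25$. The gap below $1/2$ is robust: for large $n$, a fair state with $\omega\ge1/2$ is at constant trace distance from every symmetric state without discord.

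The reason for the gap can be seen in Eq.~\eqref{eq:sep}. The player who guesses holds a flat vector, which hides her information from the computational basis as in conjugate coding \cite{Wie83}. The player being guessed holds a spiked vector, whose outcome is predictable. By symmetry each player takes the first role at most half of the time, which explains the value $1/2$. Without discord, the two kinds of vectors must also be orthogonal, so they compete for the same $n$ dimensions.

Besides \cite{WZ15}, the closest work concerns entanglement detection. Spengler et al.\ \cite{SHB12} bounded by $1+1/n$ the sum of the agreement probabilities of a separable state in two mutually unbiased bases. This gives $\omega\le(n+1)/(2n)$ \emph{if} Player 1 measures in a basis unbiased to the computational one. Morelli, Huber and Tavakoli \cite{MHT23} proved the bound $1+r/n$ for a witness of this type on states of Schmidt number $r$. A player in a game can use any measurement, so these results do not bound her payoff. Our proofs use the equilibrium condition in place of unbiasedness. Separations of other kinds between separable and classical correlations are known for shared randomness generation \cite{GAR20} and for social welfare in Bayesian games \cite{WSW26}.

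\section{Preliminaries}

Write $[n]=\{0,\dots,n-1\}$ and $z_+=\max\{z,0\}$. Throughout, $n\ge2$. For a state $\rho$ on $\mbC^n\otimes\mbC^n$, let $Q(x,y)=\bra{xy}\rho\ket{xy}$. We call $\rho$ \emph{symmetric} if swapping the two systems leaves it unchanged.

\begin{Def}
A state is \emph{$\epsilon$-fair} if it is symmetric and $Q$ is within total variation distance $\epsilon$ of the uniform distribution. It is \emph{fair} if it is $0$-fair.
\end{Def}

\begin{Def}
The \emph{winning probability} of $\rho$ is
\[
\omega(\rho)=\max_{\{E_y\}}\sum_{y\in[n]}\tr\big[\rho\,(E_y\otimes\proj y)\big],
\]
where the maximum is over all POVMs on the first system. Its maxima over fair zero-discord states and over fair separable states are denoted by $\omega_0(n)$ and $\osep(n)$.
\end{Def}

Thus $n\omega(\rho)-1$ is what the holder of $U_1$ gains by deviating alone from the equilibrium. The holder of $U_2$ can never earn more than $1$, so the question of growth concerns $U_1$ only.

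A state has zero discord if a measurement of the first system in some orthonormal basis $\{\ket{\psi_i}\}$ leaves it unchanged. If the state is symmetric, the same holds for the second system, and hence
\begin{equation}\label{eq:cc}
\rho=\sum_{i,j\in[n]}P(i,j)\,\proj{\psi_i}\otimes\proj{\psi_j}
\end{equation}
for a symmetric probability distribution $P$. On such a state it is optimal for Player 1 to measure the \emph{label} $i$ and play $\ell(i)$, for a suitable function $\ell$.

A state has \emph{Schmidt number} at most $r$ if it is a mixture of pure states of Schmidt rank at most $r$ \cite{TH00}. The separable states are those with $r=1$.

\section{Quantum game without discord}

Our main result is the following.

\begin{Thm}\label{thm:zero}
The limit $\omega_*=\lim_{n\to\infty}\omega_0(n)$ exists and satisfies
\[
\frac5{16}\le\omega_*\le\frac{4\sqrt2-1}{12}<0.389 .
\]
Moreover, $\frac5{16}-O(1/n)\le\omega_0(n)\le\omega_*+2/\sqrt n$.
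\end{Thm}

The proof reduces the problem to the following objects.

\begin{Def}
A \emph{seed} of order $k$ consists of an orthonormal basis $\{\ket{v_i}\}_{i\in[k]}$ of $\mbC^k$, a partition $[k]=F\cup S$, a function $\ell:F\to[k]$, and weights $w(i,j)\ge0$ for $i\in F$, $j\in S$. Put $\mu_i(x)=|\qip x{v_i}|^2$. The \emph{load} and the \emph{value} of the seed are
\[
L(x,y)=\sum_{i\in F,\,j\in S}w(i,j)\big[\mu_i(x)\mu_j(y)+\mu_j(x)\mu_i(y)\big],\qquad
V=\sum_{i\in F,\,j\in S}w(i,j)\,\mu_j(\ell(i)).
\]
Its \emph{excess} is $\xi=\sum_{x,y}(L(x,y)-1/k^2)_+$. The seed is \emph{exact} if $\xi=0$.
\end{Def}

A seed records the rounds in which a player with a label in $F$ guesses a player with a label in $S$. We will show that $\omega_*$ is the supremum of the values of exact seeds.

\subsection{From states to seeds}

The first lemma says that almost all wins come from a flat vector guessing a spiked one.

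\begin{Lem}\label{lem:extract}
For every $\epsilon$-fair zero-discord state $\rho$ on $\mbC^n\otimes\mbC^n$, there is a seed of order $n$ with excess at most $\epsilon$ and value at least $\omega(\rho)-2\sqrt{\epsilon+1/n}$.
\end{Lem}
\begin{proof}
Write $\rho$ as in Eq.~\eqref{eq:cc}, take $v_i=\psi_i$, and let $\ell$ be an optimal strategy. Put $\delta=\sqrt{\epsilon+1/n}$. Let $F=\{i:\max_x\mu_i(x)\le\delta\}$, let $S$ be its complement, and let $w$ be the restriction of $P$ to $F\times S$. Since $P$ is symmetric, $L\le Q$ entrywise. So the excess is at most $\epsilon$.

Draw $(\mathbf i,\mathbf j)$ from $P$, and then draw $X\sim\mu_{\mathbf i}$ and $Y\sim\mu_{\mathbf j}$ independently. The pair $(X,Y)$ has distribution $Q$. The event $W=\{Y=\ell(\mathbf i)\}$ has probability $\omega(\rho)$, and the value of the seed is $\Pr[W,\ \mathbf i\in F,\ \mathbf j\in S]$.

By the definition of $F$, we have $\Pr[W,\ \mathbf j\in F]\le\delta$. For each $i\in S$, choose $\pi(i)$ with $\mu_i(\pi(i))>\delta$. Given $\mathbf i$, the variable $X$ is independent of $W$. Therefore
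\[
\delta\Pr[W,\ \mathbf i\in S]\le\Pr[W,\ \mathbf i\in S,\ X=\pi(\mathbf i)]\le Q\big(\{(\pi(i),\ell(i)):i\in S\}\big).
\]
The last set has at most $n$ elements, so its probability is at most $1/n+\epsilon=\delta^2$. Hence $\Pr[W,\ \mathbf i\in S]\le\delta$, and the lemma follows.
\end{proof}

\subsection{From seeds to states}

Conversely, the value of an exact seed can be nearly retained in every large dimension.

\begin{Lem}\label{lem:amplify}
Suppose there is an exact seed of order $k$ and value $V$. If $m=\lfloor n/k\rfloor\ge2$, then
\[
\omega_0(n)\ge\Big(\frac{km}{n}\Big)^2\Big(1-\frac1{m-\sqrt m}\Big)^2\,V .
\]
\end{Lem}
\begin{proof}
Let $\phi_0,\dots,\phi_{m-1}$ be the Fourier basis of $\mbC^m$, with $\phi_0$ the uniform superposition. Put $\ket d=\ket0-\ket{\phi_0}$. The reflection $I-2\proj d/\qip dd$ exchanges $\ket0$ and $\ket{\phi_0}$. For $1\le l\le m-1$, let $\ket{\eta_l}$ be the image of $\ket l$ under this reflection. These vectors form an orthonormal basis of $\phi_0^\perp$. Using $\qip dd=2-2/\sqrt m$, we get
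\begin{equation}\label{eq:eta}
\qip l{\eta_l}=1-\frac1{m-\sqrt m},\qquad\sum_{l=1}^{m-1}|\qip b{\eta_l}|^2=1-\frac1m\quad\text{for all }b\in[m].
\end{equation}

Identify $\mbC^n$ with $(\mbC^k\otimes\mbC^m)\oplus\mbC^{n-km}$. The following vectors form an orthonormal basis:
\begin{itemize}
\item $v_i\otimes\phi_l$ for $i\in F$, and $v_j\otimes\eta_l$ for $j\in S$, where $1\le l\le m-1$;
\item $\ket x\otimes\phi_0$ for $x\in[k]$;
\item the $n-km$ computational basis vectors of the last summand, which we call \emph{spare}.
\end{itemize}
Define a symmetric $P$ on pairs of these vectors. Each pair listed below, and its reverse, has the stated weight, and all other weights are zero.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ll}
\hline
Pair & Weight\\
\hline
$(v_i\otimes\phi_l,\ v_j\otimes\eta_l)$ & $k^2m^2\,w(i,j)/((m-1)n^2)$\\
$(\ket x\otimes\phi_0,\ \ket y\otimes\phi_0)$ & $m^2(1-k^2L(x,y))/n^2$\\
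$(\ket x\otimes\phi_0,\ \text{a spare vector})$ & $m/n^2$\\
(a spare vector, a spare vector) & $1/n^2$\\
\hline
\end{tabular}
\end{center}
The weights are nonnegative because the seed is exact.

Consider an outcome $((x,a),(y,b))$ of the computational measurement, with $x,y\in[k]$ and $a,b\in[m]$. By Eq.~\eqref{eq:eta}, $\sum_{l\ge1}|\qip a{\phi_l}|^2|\qip b{\eta_l}|^2=(m-1)/m^2$. So the pairs in the first row, with their reverses, contribute $k^2L(x,y)/n^2$ to its probability. The second row contributes $(1-k^2L(x,y))/n^2$. The total is $1/n^2$, and the last two rows give every remaining outcome probability $1/n^2$ as well. Thus $P$ is a probability distribution, and Eq.~\eqref{eq:cc} defines a fair state with zero discord.

On finding $v_i\otimes\phi_l$, Player 1 plays $(\ell(i),l)$. If her opponent holds $v_j\otimes\eta_l$, she wins with probability $\mu_j(\ell(i))\,|\qip l{\eta_l}|^2$. Summing over $i,j$ and the $m-1$ values of $l$ gives the bound.
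\end{proof}

\subsection{An example}

\begin{Lem}\label{lem:example}
There is an exact seed of order $4$ and value $5/16$.
\end{Lem}
\begin{proof}
Take the orthonormal basis
\[
v_0=\ket0,\quad v_1=\frac{2\ket1-\ket2-\ket3}{\sqrt6},\quad v_2=\frac{\ket1+\ket2+\ket3}{\sqrt3},\quad v_3=\frac{\ket2-\ket3}{\sqrt2}.
\]
Let $S=\{0,1\}$ and $F=\{2,3\}$, with $\ell(2)=0$ and $\ell(3)=1$. Set $w(2,0)=w(3,1)=3/16$, and set the other weights to zero. Then
\[
L=\frac1{16}\begin{pmatrix}0&1&1&1\\1&0&1&1\\1&1&1/2&1/2\\1&1&1/2&1/2\end{pmatrix},
\]
so the seed is exact. Its value is $\frac3{16}(1+\frac23)=\frac5{16}$.
\end{proof}

Wei and Zhang also allow the classical player to choose which side of the bet to take. When $4$ divides $n$ and $n\ge8$, the state built from this seed is optimal on the other side. Indeed, each of $\mu_0,\dots,\mu_3$ has a zero entry, and so does each row of $J-16L$. Whatever label the quantum player finds, she therefore knows a face that her opponent cannot show. With $U_2$ she wins with certainty.

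\subsection{An upper bound for all seeds}

\begin{Lem}\label{lem:upper}
A seed with excess $\xi$ has value at most $(4\sqrt2-1)/12+2\xi$.
\end{Lem}
\begin{proof}
For $y\in[k]$, let $t(y)=\max_{j\in S}\mu_j(y)$ if $y\in\ell(F)$, and let $t(y)=0$ otherwise. (If $S$ is empty there is nothing to prove.) Define
\[
R(x,y)=\sum_{i\in F:\,\ell(i)=y}\ \sum_{j\in S}w(i,j)\mu_i(x)\mu_j(y),\qquad
h(y)=\int_{1/2}^1\mathbf 1[t(y)>u]\,\frac{du}{2u^2}.
\]
Then $R\le L$ entrywise and $V=\sum_{x,y}R(x,y)$. Also, $h(y)=1-1/(2t(y))$ if $t(y)>1/2$, and $h(y)=0$ otherwise. In particular, $0\le h\le1/2$. We split the value into three parts:
\[
V=\underbrace{\sum_{x,y}R(x,y)(1-h(y))}_{V_1}+\underbrace{\sum_{x,y}R(x,y)(h(y)-h(x))}_{V_2}+\underbrace{\sum_{x,y}R(x,y)h(x)}_{V_3}.
\]

For $u\in[1/2,1]$, let $s(u)$ be the fraction of $y\in[k]$ with $t(y)>u$. Each such $y$ has a label $i\in F$ with $\ell(i)=y$, and a label $j\in S$ with $\mu_j(y)>1/2$. No label serves two different values of $y$. Hence
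\begin{equation}\label{eq:half}
s(u)\le1/2 .
\end{equation}

\emph{The first part.} We have $(1-h(y))\,t(y)\le1/2$ for every $y$, and $2\sum_{i,j}w(i,j)=\sum_{x,y}L(x,y)\le1+\xi$. Therefore
\[
V_1\le\sum_{i,j}w(i,j)\,t(\ell(i))\big(1-h(\ell(i))\big)\le\frac{1+\xi}4 .
\]

\emph{The second part.} Since $R\le L$,
\[
V_2\le\frac1{k^2}\sum_{x,y}(h(y)-h(x))_++\frac\xi2=\int_{1/2}^1\frac{s(u)(1-s(u))}{2u^2}\,du+\frac\xi2 .
\]

\emph{The third part.} For $i\in F$, put $q_i=\sum_jw(i,j)\mu_j(\ell(i))$. For each $y$, we have $\sum_{i:\ell(i)=y}q_i\le\sum_xL(x,y)$. It follows that
\[
\sum_{i\in F}(q_i-1/k)_+\le\sum_y\Big(\sum_xL(x,y)-1/k\Big)_+\le\xi .
\]
The $v_i$ form an orthonormal basis, so $\sum_{i\in[k]}\mu_i(x)=1$, and hence $\sum_{i\in F}\mu_i(x)\le1-t(x)$. Thus
\[
V_3=\sum_{i\in F}q_i\sum_x\mu_i(x)h(x)\le\frac1k\sum_xh(x)(1-t(x))+\frac\xi2
=\int_{1/2}^1s(u)\Big(\frac1{2u^2}-1\Big)du+\frac\xi2 .
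\]
The last step uses $(1-\frac1{2t})(1-t)=\int_{1/2}^t(\frac1{2u^2}-1)\,du$.

Adding the three bounds gives
\[
V\le\frac14+\int_{1/2}^1\frac{s(u)\,(2-2u^2-s(u))}{2u^2}\,du+2\xi .
\]
Subject to Eq.~\eqref{eq:half}, the numerator is at most $\frac34-u^2$ when $u\le1/\sqrt2$. It is always at most $(1-u^2)^2$. So the integral is at most
\[
\int_{1/2}^{1/\sqrt2}\frac{\frac34-u^2}{2u^2}\,du+\int_{1/\sqrt2}^1\frac{(1-u^2)^2}{2u^2}\,du
=\Big(1-\frac{5\sqrt2}8\Big)+\Big(\frac{23\sqrt2}{24}-\frac43\Big)=\frac{\sqrt2-1}3 .
\]
Finally, $\frac14+\frac{\sqrt2-1}3=\frac{4\sqrt2-1}{12}$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:zero}}: Let $\omega_*$ be the supremum of the values of exact seeds of all orders. Lemma \ref{lem:extract} gives $\omega_0(n)\le\omega_*+2/\sqrt n$, and Lemma \ref{lem:amplify} gives $\liminf_n\omega_0(n)\ge\omega_*$. So the limit exists and equals $\omega_*$. Lemmas \ref{lem:example} and \ref{lem:upper} bound it on both sides. Lemma \ref{lem:amplify} with $k=4$ gives $\omega_0(n)\ge\frac5{16}-O(1/n)$.\hfill$\rule{6pt}{6pt}$

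\subsection{Robustness and the role of rank}

States without discord form a set of measure zero, but the upper bound extends to a neighborhood whose size does not depend on $n$.

\begin{Cor}
Let $n\ge10^4$, and let $\rho$ be a fair state with $\omega(\rho)\ge1/2$. Then $\frac12\|\rho-\sigma\|_1>1/400$ for every symmetric zero-discord state $\sigma$.
\end{Cor}
\begin{proof}
Suppose the distance is at most $\epsilon=1/400$. Then $\sigma$ is $\epsilon$-fair and $\omega(\sigma)\ge0.4975$. But Lemmas \ref{lem:extract} and \ref{lem:upper} give $\omega(\sigma)\le0.389+2\epsilon+2\sqrt{\epsilon+1/n}<0.497$.
\end{proof}

Wei and Zhang proved that there is no advantage when the matrix $M(x,i)=|\qip x{\psi_i}|^2$ has full rank \cite[Theorem 3]{WZ15}. The following quantitative form shows that a linear payoff requires both the rank and the corank of $M$ to be linear in $n$.

\begin{Prop}
If a fair state of the form \eqref{eq:cc} has $\rank M=d$, then $n\omega(\rho)-1\le\min\{d-1,\,n-d\}$.
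\end{Prop}
\begin{proof}
Let $G=PM^T$, so that $G(i,y)$ is the probability that Player 1 has label $i$ and Player 2 plays $y$. Clearly $\rank G\le d$. Since $MG=J/n^2$ has rank one, also $\rank G\le n-d+1$. For an optimal $\ell$, put $K(y',y)=n\sum_{i:\ell(i)=y'}G(i,y)$. This matrix is column-stochastic, so its eigenvalues have modulus at most $1$. Hence $n\omega(\rho)=\tr K\le\rank K\le\rank G$.
\end{proof}

\section{Quantum game with discord}

We now allow discord, first with no entanglement and then with a limited amount.

\subsection{Separable states}

\begin{Thm}\label{thm:sep}
For all $n\ge2$,
\[
\frac12+\frac1{2n}\le\osep(n)\le\frac12+\frac1n .
\]
For $n=2$ and for all $n\ge30$, the first inequality is an equality.
\end{Thm}

For a unit vector $\alpha\in\mbC^n$, put $a_x=|\qip x\alpha|^2$ and $D_\alpha=\sum_xa_x\proj x$. Let $\lambda(\alpha)\ge0$ be the largest eigenvalue of the traceless matrix $Z_\alpha=\proj\alpha-D_\alpha$, and let $\Delta(\alpha)=\max_xa_x-\min_xa_x$. The first quantity measures how much $\alpha$ helps its holder to guess. The second measures how easily its holder can be guessed. For a second unit vector $\beta$, we write $b_y=|\qip y\beta|^2$.

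\begin{Lem}\label{lem:trade}
For all unit vectors $\alpha,\beta\in\mbC^n$, the quantity $\lambda(\alpha)\Delta(\beta)+\lambda(\beta)\Delta(\alpha)$ is at most $1$. If $n=2$ or $n\ge30$, it is at most $\kappa=1-1/n$.
\end{Lem}
\begin{proof}
We have $\lambda(\alpha)^2\le\tr Z_\alpha^2=1-\sum_xa_x^2\le1-\Delta(\alpha)^2$, and likewise for $\beta$. The first claim follows by Cauchy--Schwarz. For $n=2$ we have $\lambda(\alpha)=\sqrt{a_0a_1}$, so $(2\lambda(\alpha))^2+\Delta(\alpha)^2=1$, and the same argument gives $1/2$. From now on, let $n\ge30$.

For $0\le s\le\sqrt{5/7}$, put
\[
e(s)=2-\sqrt{1+s}-\sqrt{1-s}=2-\sqrt{2+2\sqrt{1-s^2}} .
\]
This is a convex function of $s^2$ which vanishes at $0$. At $s^2=5/7$ it is less than $1/4$, because $\sqrt{2/7}>17/32$. Hence
\begin{equation}\label{eq:e}
2e(s)\le\tfrac7{10}s^2\le\tfrac12 .
\end{equation}

\emph{Step 1.} We show that for every $\alpha$ and every such $s$,
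\begin{equation}\label{eq:support}
(1-2e(s))\,\lambda(\alpha)+\kappa s\,\Delta(\alpha)\le\kappa .
\end{equation}
Write $e=e(s)$ and $c=(1-2e)/\kappa>0$. Let $\varphi$ be a unit eigenvector of $Z_\alpha$ for $\lambda(\alpha)$, and put $z_x=c|\qip x\varphi|^2$. Choose two distinct indices at which $a_x$ is largest and smallest. Set $g_x=1-s$ at the first, $g_x=1+s$ at the second, and $g_x=1$ elsewhere. By Cauchy--Schwarz,
\[
\sum_x\frac{g_x}{g_x+z_x}\ge\frac{(\sum_x\sqrt{g_x})^2}{\sum_x(g_x+z_x)}=\frac{(n-e)^2}{n+c}\ge\frac{n^2-2ne}{n+c}=n-1 .
\]
So $\sum_xz_x/(g_x+z_x)\le1$. A second application of Cauchy--Schwarz gives
\[
c|\qip\varphi\alpha|^2\le\Big(\sum_x\sqrt{z_xa_x}\Big)^2\le\sum_x(g_x+z_x)a_x .
\]
Therefore $c\lambda(\alpha)=c|\qip\varphi\alpha|^2-\sum_xz_xa_x\le\sum_xg_xa_x=1-s\Delta(\alpha)$, which is Eq.~\eqref{eq:support}.

\emph{Step 2.} With $p=\max_yb_y$ and $\lambda=\lambda(\beta)$, we show that
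\begin{equation}\label{eq:peak}
\lambda^2\le\tfrac43(1-p).
\end{equation}
We may assume $\lambda>0$, and then $p<1$. The eigenvalue equation for $\proj\beta-D_\beta$ reads
\[
1=\sum_y\frac{b_y}{\lambda+b_y}\le\frac p{\lambda+p}+\frac{1-p}\lambda .
\]
Hence $\lambda^2\le(1-p)v$, where $v=\lambda+p$. On the other hand, $\lambda^2=((v-1)+(1-p))^2\ge4(v-1)(1-p)$. So $v\le4/3$, which proves Eq.~\eqref{eq:peak}.

\emph{Step 3.} Taking $s=0$ in Eq.~\eqref{eq:support} shows that $\lambda(\alpha),\lambda(\beta)\le\kappa$. This settles the case where both $\Delta(\alpha)$ and $\Delta(\beta)$ are at most $1/2$. Otherwise we may assume $\Delta(\beta)>1/2$, so that $p>1/2$. Take $s=\lambda(\beta)/\kappa$. Since $\kappa^2\ge(29/30)^2>14/15$, Eq.~\eqref{eq:peak} gives $s^2\le\frac{10}7(1-p)\le\frac57$. By Eq.~\eqref{eq:e}, $2e(s)\le1-p$, and so $\Delta(\beta)\le p\le1-2e(s)$. Now Eq.~\eqref{eq:support} gives the claim.
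\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:sep}}: The lower bound comes from Eq.~\eqref{eq:sep}. For the upper bounds, let $\rho=\av[\proj\alpha\otimes\proj\beta]$ be fair, and let $\{E_y\}$ be an optimal POVM. With $B_\beta=\sum_yb_yE_y$,
\[
\omega(\rho)=\av\tr(B_\beta D_\alpha)+\av\tr(B_\beta Z_\alpha).
\]
By fairness, the first term equals $\sum_{x,y}Q(x,y)\bra xE_y\ket x=1/n$. The matrix $Z_\alpha$ is traceless and has at most one positive eigenvalue, so its positive and negative parts both have trace $\lambda(\alpha)$. The spectrum of $B_\beta$ lies between $\min_yb_y$ and $\max_yb_y$. Hence $\tr(B_\beta Z_\alpha)\le\lambda(\alpha)\Delta(\beta)$.

Exchanging $\alpha$ and $\beta$ gives another decomposition of the same state. Averaging the two resulting bounds, we obtain
\[
\omega(\rho)\le\frac1n+\frac12\,\av\big[\lambda(\alpha)\Delta(\beta)+\lambda(\beta)\Delta(\alpha)\big].
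\]
Both upper bounds now follow from Lemma \ref{lem:trade}.\hfill$\rule{6pt}{6pt}$

\medskip
If the payoffs are divided by $n-1$, so that they lie in $[-1,1]$, the best separable gain is exactly $1/2$ for all $n\ge30$. This is the gain of the two-qubit example in \cite{ZWC12,WZ15}.

\subsection{States of bounded Schmidt number}

\begin{Thm}\label{thm:schmidt}
If a fair state $\rho$ has Schmidt number at most $r\le n$, then
\[
\omega(\rho)\le\Big(\frac1{\sqrt2}+\sqrt{\frac rn}\Big)^2 .
\]
In particular, $\omega(\rho)\ge\frac12+\delta$ with $\delta>0$ requires $r\ge\delta^2n/3$.
\end{Thm}
\begin{proof}
Write $\rho=\av\proj\Psi$, where each $\Psi$ has Schmidt rank at most $r$. For each $\Psi$, put $q(x,y)=|\qip{xy}\Psi|^2$, and choose $r$-element sets $A,B\subseteq[n]$ that maximize $q(A\times B)$. Define
\[
u_1=\max_{|B'|=r}q(A^c\times B'),\qquad u_2=\max_{|A'|=r}q(A'\times B^c).
\]
The two maximizing rectangles are disjoint from $A\times B$, and their intersection lies in $A'\times B'$. Hence
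\begin{equation}\label{eq:rect}
u_1+u_2\le1-q(A\times B)+q(A'\times B')\le1 .
\end{equation}

Let $\{E_y\}$ be an optimal POVM. Write $\Psi=\sum_y(c_y+d_y)\otimes\ket y$, where $c_y$ is supported on $A$ and $d_y$ is supported on $A^c$. By the triangle inequality,
\[
\sqrt{\omega(\rho)}\le\Big(\av\sum_y\bra{c_y}E_y\ket{c_y}\Big)^{1/2}+\Big(\av\sum_y\bra{d_y}E_y\ket{d_y}\Big)^{1/2}.
\]
Each $c_y$ has at most $r$ nonzero entries, so $\proj{c_y}\le r\sum_xq(x,y)\proj x$ by Cauchy--Schwarz. The first expectation is therefore at most $r\sum_{x,y}Q(x,y)\bra xE_y\ket x=r/n$.

The vectors $d_y$ span a space of dimension at most $r$. If $\Gamma$ projects onto it, then $\bra{d_y}E_y\ket{d_y}\le\|d_y\|^2\min\{1,\tr(E_y\Gamma)\}$. These minima lie in $[0,1]$ and sum to at most $r$. So $\sum_y\bra{d_y}E_y\ket{d_y}$ is at most the sum of the $r$ largest values of $\|d_y\|^2$, which is $u_1$.

This proves $\sqrt{\omega(\rho)}\le\sqrt{r/n}+\sqrt{\av u_1}$. Since $\rho$ is symmetric, the same argument with the systems exchanged gives the bound with $u_2$ in place of $u_1$. By Eq.~\eqref{eq:rect}, one of $\av u_1$ and $\av u_2$ is at most $1/2$. The last claim follows from $(\sqrt{1/2+\delta}+\sqrt{1/2})^2<3$ for $\delta\le1/2$.
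\end{proof}

\section{Conclusion}

On fair states of the dice game, the best winning probability has four different limits as $n\to\infty$. It tends to $0$ for a classical player, to $\omega_*\in[5/16,\,0.389)$ for a quantum player without discord, to $1/2$ without entanglement, and to $1$ with entanglement. The effect discovered by Wei and Zhang thus accounts for a constant share of the full quantum advantage. Discord and entanglement each add a further constant share.

Three questions remain. (1) What is the exact value of $\omega_*$? We do not claim that either of our bounds is tight. (2) Does $\osep(n)=(n+1)/(2n)$ also hold for $3\le n\le29$? (3) Must the entropic discord of fair separable states grow with $n$ if their winning probability approaches $1/2$?

\end{document}
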